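\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{defn}{Definition}

\title{Approximation Limits of Policy Search\\ with Aggregated States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient methods with aggregated states are known to reach per-period regret at most $2\eps$, where $\eps$ bounds the variation of every aggregated policy's state-action values within a segment of the state space. This paper determines how far that guarantee can be improved by any method that optimizes the same objective. If the optimal state-action values vary by at most $\delta>0$ within segments, then policy gradient attains regret $\eps+\min\{\eps,\delta\}$. Improving on this by any constant factor requires $\exp(\Omega(H^{1/3}))$ queries, where $H$ is the effective horizon. The lower bound covers randomized algorithms that receive exact values and exact derivatives of every order, and it holds even when an aggregated policy is optimal. So the constant $2$ is sharp, and a nearly perfect representation of the optimal value function, which is all that value iteration needs, can only halve the regret of policy search.
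\end{abstract}

\section{Introduction}
A direct way to approach a large control problem is to fix a class of policies and hand the expected reward to an optimization routine. Policy gradient methods do this with first-order information. Other methods use second derivatives, or only function values, as in the cross-entropy approach to Tetris \citep{szita2006}. These methods judge a policy by the quantity that matters to the decision maker, and one may hope that this protects them against flaws in the representation.

\citet{russo2020} confirmed this hope for state aggregation, in which the state space is divided into segments and a policy must act identically throughout each one. He proved that every stationary point of the objective has per-period regret at most $2\eps_\phi$. Here $\eps_\phi$ is the largest variation, within a segment, of the state-action value function of any aggregated policy. Approximate policy iteration can be worse by a factor of the effective horizon. The measure $\eps_\phi$ is demanding, however, because it ranges over all aggregated policies. Optimistic $Q$-learning has a horizon-free guarantee in terms of $\eps^*_\phi$, the variation of the optimal value function alone \citep{dong2019}. Russo left open whether $\eps_\phi$ can be relaxed in this way.

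A poor stationary point would answer that question only for local search. It would leave open that restarts, higher derivatives or a global heuristic could do much better. This paper treats all such methods together. We call an algorithm a \emph{policy search algorithm} if it learns about the problem through exact linear measurements of the objective, such as values and derivatives. We show that the best regret such an algorithm can guarantee with polynomially many measurements is asymptotically
\[
\eps_\phi+\min\{\eps_\phi,\eps^*_\phi\}.
\]
The upper bound (Theorem~\ref{thm:upper}) is a short refinement of Russo's argument, and plain policy gradient attains it. The main result is the lower bound (Theorem~\ref{thm:exact}). It holds for up to $2^k$ measurements, on problems whose horizon, number of actions and number of segments are polynomial in $k$. In these problems the initial distribution weights all segments equally and the policy class contains an optimal policy. If measurements may have exponentially small errors, the lower bound holds with $\eps^*_\phi=0$ and also covers natural policy gradient (Theorem~\ref{thm:inexact}).

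It is easy to hide an optimal policy behind a long combination lock. The difficulty is to do so while keeping $\eps_\phi$ as small as the upper bound allows, since hidden progress through a lock creates large differences in value between states. We start instead from a chain with three modes, in which better decisions lower the cost of each decision but make decisions more frequent. The two effects nearly cancel. A single rare event, whose probability is chosen with care, makes them cancel to order $k$ at almost no cost in aggregation error. What remains of the signal is exponentially small, but one exact gradient would still reveal it. We mask it with a random perturbation of the rewards that has the same covariance structure as the signal.

The scope of the result is limited in two ways. First, it concerns methods that see the problem through the objective. An algorithm that inspects individual rewards solves our examples easily, and Section~\ref{sec:discussion} discusses this contrast. Second, the sharp constant is asymptotic. The horizon and the number of actions grow, the underlying state space is finite but exponentially large, and we have not optimized the polynomial parameters.

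\paragraph{Further discussion of related literature.}
Aggregations with $\eps^*_\phi=0$ are the $Q^*$-irrelevant abstractions of \citet{li2006}. Guarantees for value-based methods that involve only the optimal value function go back to \citet{tsitsiklis1996} and \citet{vanroy2006}. For a policy gradient method with added exploration, \citet{agarwal2020} give a bound that averages the aggregation error across segments.

Several obstacles to policy gradient are known. \citet{bhandari2024} give a two-state example in which aggregation creates a suboptimal local optimum. \citet[Proposition 4.1]{agarwal2021} give a chain in which derivatives of many orders are exponentially small under a poor initial distribution. These examples obstruct local methods, but do not bound the number of exact queries needed by an arbitrary algorithm. \citet{deweese2026} escape poor local optima by optimizing a different objective over distributions on deterministic policies, which is outside our query model.

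The closest algorithm-independent results are those of \citet{krishnamurthy2025} and \citet{li2026}. They prove exponential sample lower bounds for policy learning with exploratory resets, and the latter does so for classes that contain an optimal policy, also by making signals cancel. Their learners observe whole trajectories. Their results do not relate the regret to an aggregation error, so they do not say whether Russo's guarantee can be improved.

We borrow several ideas. Proving a simple algorithm optimal by planting a solution that value queries cannot locate follows \citet{nemhauser1978} and \citet{feige2011}. Realizing a prescribed function of an unknown success probability through its Bernstein coefficients is standard in work on Bernoulli factories \citep{nacu2005}. We use the reward shaping of \citet{ng1999}. Lemma~\ref{lem:gaussian} is a simple form of known limits on adaptive linear measurements \citep{arias2013,price2013}.

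\section{Problem Formulation}
A Markov decision process (MDP) has finite state and action spaces $\Sc$ and $\Ac$, rewards $r(s,a)$, transition probabilities $P(s'|s,a)$, a discount factor $\gamma\in(0,1)$ and an initial distribution $\rho$. Its effective horizon is $H=1/(1-\gamma)$.

\paragraph{Value functions.}
For a stationary randomized policy $\pi$, let $V_\pi(s)$ be the expected total discounted reward from $s$, and let $Q_\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\pi(s')$. We write $\pi^*$ for a deterministic optimal policy, and $V^*$ and $Q^*$ for its value functions.

\paragraph{Per-period rewards and occupancies.}
The objective and the occupancy measure are
\[
J(\pi)=(1-\gamma)\sum_s\rho(s)V_\pi(s),\qquad \eta_\pi=(1-\gamma)\rho(I-\gamma P_\pi)^{-1},
\]
where $P_\pi$ is the transition matrix under $\pi$. Note that $\eta_\pi\ge\rho/H$. The \emph{regret} of $\pi$ is $J(\pi^*)-J(\pi)$. The performance difference lemma \citep{kakade2002} states that
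\begin{equation}\label{eq:pdl}
J(\pi')-J(\pi)=\sum_{s,a}\eta_{\pi'}(s)\,\pi'(s,a)\,\big(Q_\pi(s,a)-V_\pi(s)\big).
\end{equation}

\section{State aggregation and policy search}
A state aggregation is a map $\phi:\Sc\to\{0,1,\dots,m\}$, with segments $\Sc_i=\phi^{-1}(i)$. The class $\Pi_\phi$ consists of the policies that are constant on segments. We write $\pi(i,a)$ for the probability of action $a$ on segment $i$, so that $\Pi_\phi$ is a product of $m+1$ simplices.

\begin{defn}[Aggregation errors]
With maxima taken over all actions $a$ and all states $s,s'$ in a common segment, let
\[
\eps_\phi=\max_{\pi\in\Pi_\phi}\max_{s,s',a}|Q_\pi(s,a)-Q_\pi(s',a)|,
\qquad
\eps^*_\phi=\max_{s,s',a}|Q^*(s,a)-Q^*(s',a)|.
\]
\end{defn}

For $\pi\in\Pi_\phi$, define
\[
G_\pi(i,a)=\sum_{s\in\Sc_i}\eta_\pi(s)\big(Q_\pi(s,a)-V_\pi(s)\big),
\qquad
\bar A_\pi(i,a)=\frac{G_\pi(i,a)}{\eta_\pi(\Sc_i)}.
\]
By \eqref{eq:pdl}, $G_\pi(i,a)$ is the derivative of $J$ as $\pi(i,\cdot)$ moves toward the pure action $a$. These numbers describe the gradient of $J$ on $\Pi_\phi$. The aggregated advantages $\bar A_\pi$ give the direction used by natural policy gradient.

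\begin{defn}[Policy search algorithm]\label{def:search}
A policy search algorithm is given $\gamma$, $\Ac$, $m$ and bounds on the rewards and aggregation errors. In each query it chooses a linear functional $\Lambda$ on the smooth functions from $\Pi_\phi$ to $\reals$, and receives the exact real number $\Lambda(J)$. Its choices may depend measurably on earlier answers and on internal randomness. It finally returns a policy $\hat\pi\in\Pi_\phi$.
\end{defn}

Computation is unrestricted. One query can return a value of $J$, a directional derivative of any order, or an integral of $J$ against a search distribution. The definition therefore covers the exact forms of projected, Frank--Wolfe and softmax policy gradient, Newton's method, evolution strategies and the cross-entropy method, with any rule for restarts. It also covers approximate policy iteration with on-policy state weights, whose greedy step maximizes $G_\pi(i,\cdot)$ \citep{russo2020}.

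\section{A sharper guarantee for policy gradient}
Let $\Gamma(\pi)=\sum_i\max_aG_\pi(i,a)$. Each term is nonnegative, because $\sum_a\pi(i,a)G_\pi(i,a)=0$. A policy is a stationary point of $J$ on $\Pi_\phi$ exactly when $\Gamma(\pi)=0$.

\begin{thm}[Quality of approximate stationary points]\label{thm:upper}
Suppose $\rho_{\min}=\min_i\rho(\Sc_i)>0$. For every $\pi\in\Pi_\phi$,
\[
J(\pi^*)-J(\pi)\le(1-\gamma)\|V^*-V_\pi\|_\infty\le\eps_\phi+\min\{\eps_\phi,\eps^*_\phi\}+\frac{H\,\Gamma(\pi)}{\rho_{\min}}.
\]
\end{thm}

Frank--Wolfe policy gradient makes the last term at most $\theta$ within $32\|r\|_\infty^2H^6/(\theta\rho_{\min})^2$ updates. Appendix~\ref{app:fw} gives this standard calculation.

\begin{proof}
Write $\Delta=\|V^*-V_\pi\|_\infty$ and $\theta=H\Gamma(\pi)/\rho_{\min}$. The Bellman equations give $Q_\pi\ge Q^*-\gamma\Delta$. Fix $s\in\Sc_i$ and let $a=\pi^*(s)$. Since $\bar A_\pi(i,a)\le\theta$, some $\tilde s\in\Sc_i$ has $Q_\pi(\tilde s,a)\le V_\pi(\tilde s)+\theta$. Since $\pi$ acts identically at $s$ and $\tilde s$,
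\[
V_\pi(s)\ge V_\pi(\tilde s)-\eps_\phi\ge Q_\pi(\tilde s,a)-\eps_\phi-\theta.
\]
There are two ways to bound $Q_\pi(\tilde s,a)$:
\begin{align*}
Q_\pi(\tilde s,a)&\ge Q_\pi(s,a)-\eps_\phi\ge V^*(s)-\gamma\Delta-\eps_\phi,\\
Q_\pi(\tilde s,a)&\ge Q^*(\tilde s,a)-\gamma\Delta\ge V^*(s)-\gamma\Delta-\eps^*_\phi.
\end{align*}
Maximizing $V^*(s)-V_\pi(s)$ over $s$ gives $\Delta\le\gamma\Delta+\eps_\phi+\min\{\eps_\phi,\eps^*_\phi\}+\theta$.
\end{proof}

\section{Matching regret under every policy search method}\label{sec:lower}
For an integer $k$, set
\[
\ell=k^3,\qquad H=100\ell,\qquad |\Ac|=H,\qquad m=H^2.
\]
Let $\Mc_k(\eps,\delta)$ be the class of aggregated MDPs with these parameters that satisfy
\[
\rho(\Sc_i)=\frac1{m+1}\ \text{ for all } i,\qquad \|r\|_\infty\le6\eps,\qquad \eps_\phi\le\eps,\qquad \eps^*_\phi\le\delta.
\]
Throughout, $k$ exceeds a sufficiently large absolute constant, and $C$ denotes an absolute constant that may change from line to line.

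\begin{thm}[Exact queries]\label{thm:exact}
Let $\eps>0$ and $0\le\delta\le\eps$. For every policy search algorithm making at most $2^k$ queries, there is an MDP in $\Mc_k(\eps,\delta+2^{-k}\eps)$ that has an optimal policy in $\Pi_\phi$ and on which
\begin{equation}\label{eq:lower}
J(\pi^*)-J(\hat\pi)\ge\Big(1-\frac Ck\Big)(\eps+\delta)\qquad\text{with probability at least }1-2^{-k}.
\end{equation}
\end{thm}

Together with Theorem~\ref{thm:upper}, this identifies the minimax regret.

\begin{cor}[Policy gradient is an optimal policy search method]\label{cor:minimax}
Fix $\eps,\delta>0$. With the infimum taken over policy search algorithms making at most $2^k$ queries,
\[
\lim_{k\to\infty}\ \inf\ \sup_{\Mc_k(\eps,\delta)}\E\big[J(\pi^*)-J(\hat\pi)\big]=\eps+\min\{\eps,\delta\}.
\]
Frank--Wolfe policy gradient attains this limit with a number of queries polynomial in $k$.
\end{cor}
\begin{proof}
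For the upper bound, use Theorem~\ref{thm:upper} and Appendix~\ref{app:fw} with $\theta=\eps/k$. Each gradient takes $(m+1)|\Ac|$ queries. For the lower bound, apply Theorem~\ref{thm:exact} with $\min\{\eps,\delta\}-2^{-k}\eps$ in place of $\delta$.
\end{proof}

The exponentially small slack in Theorem~\ref{thm:exact} can be moved from the aggregation error to the answers. We can then also reveal the natural gradient, which is not a linear functional of $J$.

\begin{thm}[Exponentially accurate queries]\label{thm:inexact}
Let $\eps>0$ and $0\le\delta\le\eps$. Consider a randomized algorithm that adaptively submits at most $2^k$ policies $\pi\in\Pi_\phi$ and then returns $\hat\pi\in\Pi_\phi$. For each submission it receives $J(\pi)$ and all entries of $G_\pi$ and $\bar A_\pi$, each with error at most $2^{-k}\eps$. There are an MDP in $\Mc_k(\eps,\delta)$ with an optimal policy in $\Pi_\phi$, and a rule for answering within this accuracy, under which \eqref{eq:lower} holds.
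\end{thm}

We build the hard instances in two stages and then prove Theorem~\ref{thm:inexact}. The final part of the section treats exact queries.

\subsection*{A chain in which better decisions bring more decisions}

\begin{example}\label{ex:basic}
Fix a key $z\in\Zc=\Ac^m$ and let $g=1+\gamma$. A state has one of three modes: cold, warm or idle. Segment $0$ is the idle state. Each segment $i\in\{1,\dots,m\}$ contains one cold and one warm state. A period spent in a cold or warm state is a \emph{trial}. The segment of each trial is drawn uniformly from $\{1,\dots,m\}$, independently of the past. In segment $i$, action $z_i$ is a \emph{hit} and every other action is a \emph{miss}. Rewards and changes of mode are as follows.
\begin{center}
\upshape
\begin{tabular}{llcl}
\toprule
Mode & Action & Reward & Next mode\\
\midrule
cold or warm & hit & $0$ & warm\\
warm & miss & $-g$ & cold\\
cold & miss & $-g$ & idle\\
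idle & any & $0$ & cold\\
\bottomrule
\end{tabular}
\end{center}
The initial distribution is uniform over the idle state and the $m$ cold states.
\end{example}

Under $\pi\in\Pi_\phi$, trials are hits independently with probability
\[
y=y_z(\pi)=\frac1m\sum_{i=1}^m\pi(i,z_i).
\]
We write $x=1-y$ throughout. Suppose for now that each cold trial earns $u_c$ and each warm trial earns $u_w$, on average over its segment and action. The values $W_c$ and $W_w$ of the two modes, averaged over the segment, solve
\[
W_c=u_c+\gamma yW_w+\gamma^2xW_c,\qquad W_w=u_w+\gamma yW_w+\gamma xW_c.
\]
The determinant of this system is $(1-\gamma)D(y)$, where
\[
D(y)=1+\gamma x-\gamma^2xy=g-\gamma gy+\gamma^2y^2.
\]
Therefore
\begin{equation}\label{eq:values}
W_c=H\,\frac{(1-\gamma y)u_c+\gamma yu_w}{D(y)},\qquad
W_w=H\,\frac{u_w+\gamma x(u_c-\gamma u_w)}{D(y)}.
\end{equation}
In Example~\ref{ex:basic} we have $u_c=u_w=-gx$. This gives $W_c=-HR(y)$, where
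\begin{equation}\label{eq:R}
R(y)=\frac{gx}{D(y)}=1-\frac{y(1-\gamma^2x)}{D(y)}\in[0,1].
\end{equation}
Thus the regret is about $1$ near $y=0$, and it is nearly flat there when $\gamma$ is close to $1$. A hit has value $\gamma W_w$ in both modes. A miss has value $-g+\gamma W_c$ in the warm mode and $-g+\gamma^2W_c$ in the cold mode. So within a segment,
\begin{equation}\label{eq:qdiff}
Q_\pi(\text{warm},a)-Q_\pi(\text{cold},a)=
\begin{cases}0&\text{if $a$ is a hit},\\-\gamma R(y)&\text{if $a$ is a miss}.\end{cases}
\end{equation}

\subsection*{Flattening the objective to order $k$}
Let $p=300/k$. Define coefficients $c_j$ by
\begin{equation}\label{eq:theta}
\Theta(y)=\frac{HR(y)-(H-p)}{xR(y)}
=\frac{p-(1+\gamma p)y-(\gamma^2/g)(H-p)y^2}{(1-y)^2}
=\sum_{j\ge0}c_jy^j.
\end{equation}
The second equality follows from \eqref{eq:R} and $H(1-\gamma^2)=g$. For $h\in\{0,\dots,\ell\}$, set
\[
\psi(h)=\sum_{j=0}^{k-1}c_j\binom hj\Big/\binom\ell j\quad\text{if }h<k,
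\qquad\qquad \psi(h)=p\quad\text{if }h\ge k.
\]

\begin{example}\label{ex:flat}
The MDP $M_z$ is obtained from Example~\ref{ex:basic} by three changes. Time is counted from the first trial, which occurs at time $0$.
\begin{enumerate}
\item The state also records the segments, actions and idle periods from the first trial through the $H$-th trial. The record starts empty and is frozen after that trial. The aggregation ignores it. We keep only the states reachable under some sequence of actions.
\item Suppose the first $\ell$ trials contain $h$ hits and trial $\ell+1$ is a miss, so that the next trial will be cold. Let $t\le2(\ell+1)$ be the time at which that trial would occur in Example~\ref{ex:basic}. With probability $\gamma^{-t}\psi(h)$, decided in the transition into time $t$, one extra idle period is inserted before it.
\item Let $\lambda=\delta/(\eps+\delta)\le1/2$ and $\Phi(s)=\lambda\ind\{s\text{ is warm}\}$. The shaping term $\Phi(s)-\gamma\sum_{s'}P(s'|s,a)\Phi(s')$ is added to $r(s,a)$.
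\end{enumerate}
\end{example}

The shaping terms telescope, so they add $\Phi(s)$ to $Q_\pi(s,a)$ for every policy. They leave $J$ unchanged, because no initial state is warm. Let $\kappa=(m+\gamma)/(m+1)$, which accounts for the chance of starting in the idle state.

\begin{lemma}[A flat objective]\label{lem:flat}
The probability $\gamma^{-t}\psi(h)$ lies in $[0,4p]$, so $M_z$ is well defined. Its objective on $\Pi_\phi$ is $J(\pi)=\kappa\,v(y_z(\pi))/H$, for a function $v$ that does not depend on $z$. The product $vD$ is a polynomial of degree at most $\ell+2$, and
\begin{equation}\label{eq:cauchy}
v(y)=-(H-p)+\sum_{j\ge k}b_jy^j,\qquad |b_j|\le CH(1+2\tau)^\ell\tau^{-j}\quad\text{for all }0<\tau\le\tfrac54.
\end{equation}
In particular, $|v(y)-v(0)|\le3^{-k}$ and $|v'(y)|\le3^{-k}$ for $0\le y\le1/(4\ell)$.
\end{lemma}

\begin{proof}
From \eqref{eq:theta}, $c_0=p$ and, for $j\ge1$,
\[
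c_j=p(j+1)-(1+\gamma p)j-(\gamma^2/g)(H-p)(j-1).
\]
Hence $|c_1|\le1$ and $|c_j|\le jH$ for $j\ge2$. For $h<k$ we have $\binom hj/\binom\ell j\le(h/\ell)^j\le k^{-2j}$, so
\[
|\psi(h)-p|\le k^{-2}+100k^3\sum_{j\ge2}jk^{-2j}=\frac{200+o(1)}k\le p.
\]
Since $\gamma^{-2(\ell+1)}\le2$, the first claim follows.

An extra idle period at time $t$ replaces the continuation value $W_c$ by $\gamma W_c$. The discounted gain is $\gamma^tR(y)$. The value at the first trial, averaged over its segment, is therefore
\[
v(y)=R(y)\big(-H+x\Psi(y)\big),\qquad \Psi(y)=\sum_{h=0}^\ell\binom\ell hy^hx^{\ell-h}\psi(h).
\]
This gives the formula for $J$ and the degree of $vD$.

If $h$ is binomial with parameters $\ell$ and $y$, then $\E\binom hj=\binom\ell jy^j$. Had we used the first formula for $\psi(h)$ at every $h$, we would have obtained $\Psi(y)=\sum_{j<k}c_jy^j$. Changing $\psi(h)$ for $h\ge k$ changes only terms divisible by $y^k$. So $\Psi-\Theta$ vanishes to order $k$ at zero. By the definition of $\Theta$, the same is true of $v+(H-p)=xR\,(\Psi-\Theta)$.

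The roots of $D$ are complex conjugates of modulus $\sqrt g/\gamma\ge\sqrt2$. Thus $|R(y)|\le C$ on the complex disc $|y|\le5/4$. On the circle $|y|=\tau$ we have $|\Psi(y)|\le(|y|+|x|)^\ell\le(1+2\tau)^\ell$. Cauchy's estimate now gives \eqref{eq:cauchy}. Taking $\tau=1/\ell$ yields $|b_j|\le CH\ell^j$. For $0\le y\le1/(4\ell)$, both $|v(y)-v(0)|$ and $|v'(y)|$ are then at most $CH\ell k4^{-k}\le3^{-k}$.
\end{proof}

Call $\pi$ \emph{uninformed about $z$} if $y_z(\pi)\le1/(4\ell)$. For fixed $\pi$ and uniformly random $z$, the quantity $my_z(\pi)$ is a sum of independent $[0,1]$-valued variables with total mean $m/|\Ac|=H$. Since $m/(4\ell)=25H$, the exponential Markov inequality gives
\begin{equation}\label{eq:chernoff}
\Prob\big(y_z(\pi)>1/(4\ell)\big)\le e^{(e-1)H-25H}\le e^{-H}.
\end{equation}

The next lemma checks the aggregation errors. It allows a small perturbation of the rewards, which we need later. Set
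\[
\sigma=\frac{\eps+\delta}{1+10p},\qquad \omega=9\,(0.4)^k.
\]

\begin{lemma}[Aggregation errors and regret]\label{lem:errors}
Change the rewards of $M_z$ by at most $\omega$ at cold and warm states, and then multiply all rewards by $\sigma$. The result lies in $\Mc_k(\eps,\delta+2^{-k}\eps)$, and it lies in $\Mc_k(\eps,\delta)$ if the change is zero. The aggregated policy that always hits is optimal. Every policy uninformed about $z$ has regret at least $(1-C/k)(\eps+\delta)$.
\end{lemma}

\begin{proof}
First consider $M_z$ without shaping. Rewards are nonpositive, and always hitting earns zero. So $Q^*(s,a)$ equals $-g$ for a miss and $0$ otherwise, whatever the mode and record. Now fix $\pi\in\Pi_\phi$. From any state and action, the chance that the extra idle period is still to come is at most $4p$, and that period is worth $R(y)\in[0,1]$. Hence $Q_\pi(s,a)$ exceeds the corresponding value in Example~\ref{ex:basic} by an amount in $[0,4p]$.

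Shaping turns the two differences in \eqref{eq:qdiff} into $\lambda$ and $\lambda-\gamma R(y)$. Both have absolute value at most $1-\lambda$, because $\lambda\le1/2$. So $M_z$ satisfies
\[
\eps_\phi\le1-\lambda+4p,\qquad \eps^*_\phi\le\lambda,\qquad \|r\|_\infty\le5/2.
\]
The perturbation moves each $Q_\pi(s,a)$ and $Q^*(s,a)$ by at most $H\omega$, and $2H\omega\le\min\{p,2^{-k-1}\}$. After scaling by $\sigma\le2\eps$,
\[
\eps_\phi\le\sigma(1-\lambda+5p)\le\sigma(1-\lambda)(1+10p)=\eps,
\qquad
\eps^*_\phi\le\sigma(\lambda+2H\omega)\le\delta+2^{-k}\eps,
\]
and $\|r\|_\infty\le6\eps$. Without a perturbation, $\eps^*_\phi\le\sigma\lambda\le\delta$.

A hit remains strictly best at every trial because $g>2H\omega$, and all actions remain identical in idle states. Finally, $J(\pi^*)=0$ in $M_z$, and the perturbation moves each value of $J$ by at most $\omega$. By Lemma~\ref{lem:flat}, an uninformed policy has regret at least
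\[
\sigma\Big(\kappa\,\frac{H-p-3^{-k}}H-2\omega\Big)\ge\Big(1-\frac Ck\Big)(\eps+\delta).\qedhere
\]
\end{proof}

\begin{remark}[Stationary points]\label{rem:stationary}
Since $v'(0)=0$, any policy that never hits is a stationary point in $M_z$. So Theorem~\ref{thm:upper} is asymptotically tight for stationary points. Taking $\delta=0$ gives a stationary point with regret $(1-o(1))\eps_\phi$ although $\eps^*_\phi=0$. Taking $\delta=\eps$ shows that the factor $2$ in Russo's theorem is necessary.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:inexact}]
Use $M_z$ with rewards multiplied by $\sigma$. When the submitted policy is uninformed about $z$, give the \emph{null answer}: report $\sigma\kappa v(0)/H$ for $J$, and zero for $G_\pi$ and $\bar A_\pi$. Otherwise answer exactly.

We check that the null answer is accurate. We have $G_\pi(0,a)=0$ and, for $i\ge1$,
\[
G_\pi(i,a)=\frac{\sigma\kappa\,v'(y)}{Hm}\big(\ind\{a=z_i\}-\pi(i,z_i)\big).
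\]
Also $\eta_\pi(\Sc_i)\ge1/(H(m+1))$. By Lemma~\ref{lem:flat}, every error is at most $2\sigma3^{-k}\le2^{-k}\eps$.

Draw $z$ uniformly, and run the algorithm with null answers only. Its submissions and its output are then independent of $z$. By \eqref{eq:chernoff}, they are all uninformed except with probability $(2^k+1)e^{-H}\le2^{-k}$. When they are all uninformed, this run coincides with the true run. Some fixed $z$ achieves the same probability bound, and Lemma~\ref{lem:errors} gives \eqref{eq:lower}.
\end{proof}

\subsection*{Hiding the key from exact queries}
The formula for $G_\pi$ shows why more work is needed. Whenever $v'(y)\ne0$ and $\pi$ has full support, one exact gradient identifies $z$. We will perturb the rewards so that the objective contains a random multiple of the signal of \emph{every} key. To do this with finitely many states, we first make the signal a polynomial. Let $d=10\ell$ and, for $\zeta\in\Zc$, define
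\[
F_\zeta(\pi)=\sum_{j=k}^{d-1}b_j\,y_\zeta(\pi)^j.
\]

\begin{lemma}[Removing the tail]\label{lem:tail}
The rewards of $M_z$ can be changed by at most $C2^{-\ell}$, at cold and warm states only, so that its objective on $\Pi_\phi$ becomes $\kappa\,(v(0)+F_z(\pi))/H$.
\end{lemma}

\begin{proof}
Let $\tilde v$ be the Taylor polynomial of $v$ at zero through degree $d-1$. Then $(v-\tilde v)D$ is a polynomial of degree at most $d+1$ that is divisible by $y^d$. Its two coefficients are $gb_d$ and $gb_{d+1}-\gamma gb_d$. Hence
\[
v(y)-\tilde v(y)=\frac{y^d(\beta_0+\beta_1x)}{D(y)},\qquad |\beta_0|,|\beta_1|\le C(|b_d|+|b_{d+1}|)\le CH2^{-\ell}.
\]
The last step uses \eqref{eq:cauchy} with $\tau=5/4$, together with $3.5\cdot(0.8)^{10}<1/2$.

If the first $d$ trials are all hits, add $u_c$ to the reward of each later cold trial and $u_w$ to that of each later warm trial. The state records this event because $d\le H$. On this event, trial $d+1$ is warm and occurs at time $d$, and the extra idle period never occurs. By \eqref{eq:values}, the added value at the first trial is
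\[
(\gamma y)^d\,H\,\frac{u_w+\gamma x(u_c-\gamma u_w)}{D(y)}.
\]
This equals $\tilde v-v$ when $u_w=-\gamma^{-d}\beta_0/H$ and $u_c=\gamma u_w-\gamma^{-d-1}\beta_1/H$. Both are at most $C2^{-\ell}$ in absolute value.
\end{proof}

Let $w=((i_1,a_1),\dots,(i_H,a_H))$ list the segments and actions of the first $H$ trials. Under $\pi\in\Pi_\phi$, these pairs are independent, with $i_n$ uniform and $a_n\sim\pi(i_n,\cdot)$. Their law does not depend on the true key. The next lemma estimates each $F_\zeta(\pi)$ from $w$ without bias. Because $\eps_\phi$ is a maximum over states, we need a bound that holds for every $w$, including sequences in which a segment repeats many times.

\begin{lemma}[Unbiased estimates of every signal]\label{lem:estimator}
There are functions $f_\zeta$, for $\zeta\in\Zc$, such that $\E_\pi f_\zeta(w)=F_\zeta(\pi)$ for all $\pi\in\Pi_\phi$, and
\[
\frac1{|\Zc|}\sum_{\zeta\in\Zc}f_\zeta(w)^2\le CH^2(0.13)^{2k}\qquad\text{for every }w.
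\]
\end{lemma}

\begin{proof}
Call a position $n$ \emph{single} if its segment occurs only once in $w$. Say that it \emph{matches} $\zeta$ if $a_n=\zeta_{i_n}$. For $I\subset\{1,\dots,H\}$, let $E_I$ be the event that every position outside $I$ is single, and let $q_I=\Prob(E_I\mid(i_n)_{n\in I})$. This does not depend on $\pi$. A union bound over pairs of positions, at least one of which is outside $I$, gives $q_I\ge1-\binom H2/m\ge1/2$. Define
\[
Y_{j,\zeta}(w)=\binom Hj^{-1}\sum_{|I|=j}\frac{\ind\{E_I\}}{q_I}\prod_{n\in I}\ind\{a_n=\zeta_{i_n}\},
\qquad
f_\zeta=\sum_{j=k}^{d-1}b_jY_{j,\zeta}.
\]
Given the pairs at positions in $I$, the ratio $\ind\{E_I\}/q_I$ has mean one. So $\E_\pi Y_{j,\zeta}=y_\zeta(\pi)^j$, which proves unbiasedness.

Fix $w$, and let $N_\zeta$ be the number of single positions that match $\zeta$. If $Y_{j,\zeta}(w)\ne0$, then at most $j$ positions are not single, so at most $N_\zeta+j$ positions match. Therefore
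\[
0\le Y_{j,\zeta}(w)\le2\Big(\frac{N_\zeta+j}H\Big)^j\le2\Big(\frac jH\Big)^je^{N_\zeta}.
\]
Taking $\tau=j/d$ in \eqref{eq:cauchy} gives $|b_j|\le CH(10e^{1/5}\ell/j)^j\le CH(13\ell/j)^j$. Since $H=100\ell$, summing over $j$ yields
\[
|f_\zeta(w)|\le CH(0.13)^ke^{N_\zeta}.
\]
Single positions have distinct segments. So for uniform $\zeta$, the count $N_\zeta$ is binomial with at most $H$ trials and success probability $1/H$. It follows that $\E e^{2N_\zeta}\le\exp(e^2-1)$.
\end{proof}

The last ingredient says that a few linear measurements cannot find a spike in Gaussian noise. Let $\xi\in\reals^\Zc$ have independent centered Gaussian entries of variance $\nu=8^k/|\Zc|$, and let $e_z$ be a standard basis vector.

\begin{lemma}[Adaptive linear measurements]\label{lem:gaussian}
Suppose a randomized algorithm makes at most $2^k$ adaptive, exact linear measurements of a vector in $\reals^\Zc$. Let $\Prob_z$ and $\Prob_0$ be the laws of its output when the vector is $e_z+\xi$ and $\xi$, respectively. Then
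\[
\frac1{|\Zc|}\sum_z\mathrm{TV}(\Prob_z,\Prob_0)\le2^{-k-1}.
\]
\end{lemma}

\begin{proof}
By Gram--Schmidt, we may assume that there are exactly $2^k$ measurement vectors $u_1,u_2,\dots$ and that they are orthonormal. The original answers can be computed from the new ones. Given the internal randomness and the earlier answers, the $n$-th answer has law $N(u_n(z),\nu)$ in the first case and $N(0,\nu)$ in the second. The chain rule and the data processing inequality give
\[
\frac1{|\Zc|}\sum_z\mathrm{KL}(\Prob_0\,\|\,\Prob_z)
\le\frac1{2\nu|\Zc|}\sum_{n=1}^{2^k}\E_0\sum_zu_n(z)^2=\frac{4^{-k}}2.
\]
Pinsker's and Jensen's inequalities finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Write $f^\xi=\sum_\zeta\xi_\zeta f_\zeta$. Form the MDP $M_{z,\xi}$ from $M_z$ in three steps. First apply Lemma~\ref{lem:tail}. Then add $\gamma^{-t}f^\xi(w)$ to the reward of trial $H$, where $t\le2H$ is the time of that trial. This is a function of the current state and action. Finally multiply all rewards by $\sigma$. By Lemmas~\ref{lem:tail} and~\ref{lem:estimator}, the objective on $\Pi_\phi$ is exactly
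\begin{equation}\label{eq:linear}
J_{z,\xi}(\pi)=\frac{\sigma\kappa}H\Big(v(0)+\sum_{\zeta\in\Zc}(e_z+\xi)_\zeta\,F_\zeta(\pi)\Big).
\end{equation}

Call $\xi$ \emph{good} if $|f^\xi(w)|\le(0.4)^k$ for all $w$. For each $w$, Lemma~\ref{lem:estimator} shows that $f^\xi(w)$ is a centered Gaussian with variance at most $CH^2(8\cdot0.13^2)^k$. There are $(m|\Ac|)^H=H^{3H}$ sequences $w$, and $0.4^2/(8\cdot0.13^2)>1.18$. Hence
\[
\Prob(\xi\text{ is not good})\le2H^{3H}\exp\Big(-\frac{1.18^k}{CH^2}\Big)\le\frac14.
\]
Since $\gamma^{-2H}\le8$, a good $\xi$ makes the total reward change before scaling at most $8(0.4)^k+C2^{-\ell}\le\omega$. So Lemma~\ref{lem:errors} applies to $M_{z,\xi}$ whenever $\xi$ is good.

Fix a policy search algorithm. We may assume that it respects its budget and returns a policy for every sequence of answers. By \eqref{eq:linear}, the answer to a query $\Lambda$ is a known constant plus the inner product of $e_z+\xi$ with the known vector $(\sigma\kappa\Lambda(F_\zeta)/H)_{\zeta\in\Zc}$. The algorithm is therefore of the kind considered in Lemma~\ref{lem:gaussian}.

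Draw $z$ uniformly and independently of $\xi$. Under $\Prob_0$ the output is independent of $z$, so \eqref{eq:chernoff} applies to it. By Lemma~\ref{lem:gaussian}, when the algorithm runs on $M_{z,\xi}$,
\[
\Prob\big(y_z(\hat\pi)>1/(4\ell)\big)\le e^{-H}+2^{-k-1}.
\]
Conditional on $\xi$ being good, this probability is at most $\frac43(e^{-H}+2^{-k-1})\le2^{-k}$. So there are a fixed $z$ and a fixed good $\xi$ for which $\hat\pi$ is uninformed about $z$ with probability at least $1-2^{-k}$. Lemma~\ref{lem:errors} shows that this $M_{z,\xi}$ has all the required properties.
\end{proof}

\section{What drives the lower bound? Information lost in the objective}\label{sec:discussion}
The hard instances are simple control problems. Up to the perturbation, a hit earns at least $-\sigma/2$ and a miss earns at most $-\sigma(g-1/2)$. One observed reward for each segment and action therefore reveals the key. Exploration is no obstacle either, since $\rho$ weights all segments equally.

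The objective merges two quantities that are each informative. In $M_z$ without shaping, the regret is the cost $gx$ of a trial multiplied by the discounted fraction of time spent in trials. As the hit rate rises from zero, the first factor falls and the second rises, and their product stays constant to order $k$. A policy search algorithm sees only the product.

This reverses a comparison in \citet{russo2020}. Consider value iteration on state-action values, with each Bellman update averaged within segments under any fixed weights. Value iteration with fixed weights can lose a factor of the horizon \citep{vanroy2006}, which policy gradient avoids. But averaging does not expand the maximum norm, and it moves $Q^*$ by at most $\eps^*_\phi$. So the iteration converges to a point $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le H\eps^*_\phi$, as in \citet{tsitsiklis1996}. On the instances of Theorem~\ref{thm:exact} with $\delta=0$, this error is at most $H2^{-k}\eps$, while a hit beats a miss by nearly $2\eps$. Value iteration returns an optimal policy on all of these instances. Every policy search algorithm with $2^k$ queries has regret nearly $\eps$ on one of them.

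\section{Conclusion}
Among methods that see an aggregated problem through its objective, policy gradient already has the best worst-case guarantee available at polynomial cost. That guarantee is $\eps_\phi+\min\{\eps_\phi,\eps^*_\phi\}$. Of the two copies of $\eps_\phi$ in Russo's bound, exactly one can be replaced by the error in the optimal value function. Removing the other requires information beyond the objective.

Three questions remain. Our instances use a growing number of actions, and the sharp constant for two actions may be smaller. The query bound $\exp(\Omega(H^{1/3}))$ may not have the best exponent. Finally, Theorem~\ref{thm:exact} allows an exponentially small $\eps^*_\phi$, while Theorem~\ref{thm:inexact} allows exponentially small errors in the answers. We have not settled the case in which both are exactly zero.

\appendix
\section{Reaching an approximate stationary point}\label{app:fw}
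Let $B\ge\|r\|_\infty$ and $0<\theta\le B$. Set $\Gamma_0=\theta\rho_{\min}/H$ and $\alpha=\Gamma_0/(8BH^2)\le1$. Start from any $\pi\in\Pi_\phi$, and stop once $\Gamma(\pi)\le\Gamma_0$. Until then, let $\pi'$ play a maximizer of $G_\pi(i,\cdot)$ on each segment $i$, and move to $\pi^+=(1-\alpha)\pi+\alpha\pi'$.

The identity $\eta_{\pi^+}-\eta_\pi=\gamma\eta_\pi(P_{\pi^+}-P_\pi)(I-\gamma P_{\pi^+})^{-1}$ gives $\|\eta_{\pi^+}-\eta_\pi\|_1\le2\alpha H$. Also $|Q_\pi(s,a)-V_\pi(s)|\le2BH$. By \eqref{eq:pdl},
\[
J(\pi^+)-J(\pi)=\alpha\sum_{s,a}\eta_{\pi^+}(s)\pi'(s,a)\big(Q_\pi(s,a)-V_\pi(s)\big)
\ge\alpha\Gamma(\pi)-4\alpha^2BH^2\ge\frac{\Gamma_0^2}{16BH^2}.
\]
Since $|J|\le B$, the method stops after at most $32B^2H^4/\Gamma_0^2=32B^2H^6/(\theta\rho_{\min})^2$ updates.

\end{document}
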